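# Fair Allocation of Public Goods from Few Noisy Tallies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $m$ divisible public items among $n$ agents by mechanisms that see preferences only through noisy sums. The private algorithm of Kananian, Sujanani, and Zahedi is of this kind, and it approximates the core with $\Theta(n)$ rounds of summation. We ask how many rounds are needed if each round may sum vectors of any form and any dimension. We show that no constant number is enough, even for approval utilities. For every $K$-round mechanism with $m^2\le n\le \mathrm{poly}(m)$, there is an instance on which, with probability $3/4$, nine-tenths of the agents could simultaneously be made better off by a factor of $m^{1/2^K}/\mathrm{polylog}(m)$. A constant-factor approximation to the core therefore requires $(1-o(1))\log_2\log m$ rounds. The same holds for locally private protocols and for non-private protocols with short messages. Conversely, for linear utilities, $K$ rounds suffice for a factor of about $m^{1/(K+1)}$. For a single round, we show that the number of agents needed for a factor of $\alpha$ is $\exp(\tilde\Theta(m^{1/4}/\sqrt\alpha))$.

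## 1 Introduction

A public item benefits everyone who values it, so the case for funding it depends on how well its supporters are served by the other funded items. In this paper, we study what this dependence costs a mechanism that is not allowed to read individual preferences. Such restrictions arise in elections where only totals are decrypted, and in systems that collect data through secure aggregation.

Our notion of fairness is the core, which protects each group of agents in proportion to its size. For divisible items, maximizing Nash welfare yields a core outcome [8]. Because this rule invites free-riding, Fain et al. [8] and Kananian et al. [12] combine it with differential privacy (DP), which implies approximate truthfulness.

The algorithm of Kananian et al., PPGA, has a useful structure. In each iteration, it computes one vector per agent, adds up these vectors, and perturbs the sum with Gaussian noise. We call such a step a *tally*. If the agents compute their own vectors, no one needs to collect their preferences. However, PPGA uses $\Theta(n)$ tallies, each depending on the previous ones, and voters cannot be recalled to the polls that often.

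It is natural to hope that richer ballots could replace repetition. One tally of sufficiently high dimension estimates the support for every item, the joint support for every small set of items, and the gradient of the Nash welfare objective at many allocations. This leads to our question: *can a constant number of tallies find an approximate core outcome?*

Two obstacles stand in the way of a negative answer. First, each agent may compute her vector from her entire utility function, so lower bounds for gradient methods do not apply. Second, the same agents take part in every round, and the noise is much smaller than the sampling error. The usual simulation by statistical queries therefore does not apply directly either.

### 1.1 Our Contributions

In Section 3, we adapt a classical multiplicative update to show that $K$ tallies approximate the core within a factor of about $m^{1/(K+1)}$ for linear utilities (Theorem 4).

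In Section 4, we prove our main result (Theorem 9). No mechanism with $K$ private tallies can guarantee a factor better than
$$\Omega\!\left(\frac{m^{1/2^K}}{(4^K\log n)^{19}}\right).$$
The bound holds for approval utilities, and the blocking coalition contains nine-tenths of the agents. With polynomially many agents, the number of rounds needed for a constant factor thus lies between $(1-o(1))\log_2\log m$ and $O(\log m)$. To our knowledge, this is the first lower bound for the core against more than one round of aggregation.

The proof rests on a randomized encoding of ballots. The encoding preserves the agents' relative gains, roughly squares the number of items, and costs the mechanism one round.

For $K=1$, our two bounds agree up to logarithmic factors. In this case, we also determine how far a very large population can substitute for interaction (Theorem 11).

## 2 Preliminaries

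In this section, we state the allocation problem and define the mechanisms that we study. Logarithms are natural unless a base is given, and $C$ denotes a sufficiently large absolute constant whose value may vary between statements.

### 2.1 Problem Formulation

We use the model of [12] with linear utilities. Item $j$ has size $s_j>0$, and the capacity is $c>0$. With $\kappa_j=\min\{1,s_j/c\}$, the feasible allocations are
$$\mathcal Z=\{z\in\mathbb R^m:\ 0\le z\le\kappa,\ \|z\|_1\le1\}.$$
Agent $i$ has utility $U_i(z)=u_i\cdot z$ for a nonzero vector $u_i\in[0,1]^m$. An *approval instance* has $u_i\in\{0,1\}^m$ for all $i$ and $\kappa_j=1$ for all $j$. Our lower bounds use only approval instances, and our upper bounds cover all instances.

**Definition 1 (Approximate core).** Let $\alpha\ge1$ and $\eta\ge0$. A set $A$ of agents *blocks* $z$ if some $z'\in\mathcal Z$ satisfies $(|A|/n)U_i(z')\ge\alpha U_i(z)+\eta$ for all $i\in A$, strictly for at least one $i$. If no set blocks $z$, then $z$ is an *$(\alpha,\eta)$-core outcome*.

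In [12], this is called an $(\alpha-1,\eta)$-core outcome. The following standard criterion is obtained by summing the ratios $U_i(z')/U_i(z)$ over a blocking set.

**Lemma 2.** If $\frac1n\sum_iU_i(z')/U_i(z)\le\alpha$ for all $z'\in\mathcal Z$, then $z$ is an $(\alpha,0)$-core outcome.

### 2.2 Mechanism Design via Tallies

**Definition 3 (Tally mechanism).** A *$K$-round tally mechanism with norm bound $B$* works as follows. In round $k$, based on its random seed and earlier observations, it chooses a dimension $D$ and maps $\phi_{k,i}:[0,1]^m\to\mathbb R^D$ with $\|\phi_{k,i}(u)\|_2\le B$ for all $u$. It then observes
$$Y_k=\sum_i\phi_{k,i}(u_i)+g_k,\qquad g_k\sim\mathcal N(0,I_D).$$
After round $K$, it outputs an allocation.

We place no limit on dimension or computation. Each round has sensitivity at most $2B$, so the mechanism is $(a,2aKB^2)$-Rényi DP for every order $a>1$ [14]. Take $a=1+2\log(1/\delta)/\epsilon$, where $\epsilon<1$ and $\delta\le1/e$. It follows that the mechanism is $(\epsilon,\delta)$-DP whenever
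$$B^2\le\frac{\epsilon^2}{12K\log(1/\delta)}.\tag{1}$$
It is then $(\epsilon,\delta)$-truthful [12]: honest reporting yields at least $1-\epsilon$ times the expected utility of any misreport, minus $\delta$.

Our main lower bound allows much larger $B$, so it covers all of the following.

* **PPGA.** Its iteration $k$ is equivalent to a tally of the sum of each agent's first $k$ local allocations. With $K$ iterations, its noise level gives $B\le\sqrt K$.
* **Short messages.** Suppose that each agent broadcasts $\ell$ bits per round. Give each bit its own coordinate, with value $\pm\sqrt{2\log(100nK\ell)}$. All bits are recovered with probability at least $0.99$, and $B^2=2\ell\log(100nK\ell)$.
* **Local privacy.** An $O(1)$-DP local randomizer can be simulated by rejection sampling from $O(\log(nK))$ public samples [3], with total failure probability $0.01$. The agent sends only the index of the accepted sample, which is a short message.

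## 3 Algorithm

In this section, we give a $K$-round mechanism based on Cover's multiplicative update [4]. Zhao [17] showed that its averaged iterates maximize the mean log-utility over the simplex to within $\log(m)/(K+1)$. We adapt his telescoping argument to the core, to item sizes, and to noise.

**Algorithm 1.** Set $\tau=\sqrt{2\log(2mnK)}/(nB)$ and $z^{(0)}=\kappa/m$. For $k=1,\dots,K$:

1. Tally the vectors $\phi_{k,i}=B\,\big(u_{ij}z^{(k-1)}_j/U_i(z^{(k-1)})\big)_{j\le m}$ to obtain $Y_k$.
2. Set $\hat w^{(k)}_j=\max\{0,Y_{k,j}/(nB)\}+\tau$ for every $j$.
3. Set $z^{(k)}=\arg\max_{z\in\mathcal Z}\sum_j\hat w^{(k)}_j\log z_j$.

Output $\bar z=\frac1{K+1}\sum_{k=0}^Kz^{(k)}$.

**Theorem 4.** With probability at least $1-1/n$, Algorithm 1 returns an $(\alpha,0)$-core outcome with $\alpha=m^{1/(K+1)}(1+2m\tau)$.

*Proof.* Let $G_j(z)=\frac1n\sum_iu_{ij}/U_i(z)$ and $w^{(k)}_j=z^{(k-1)}_jG_j(z^{(k-1)})$, so that $\sum_jw^{(k)}_j=1$. With probability at least $1-1/n$, every noise coordinate is at most $nB\tau$ in absolute value. Then $w^{(k)}_j\le\hat w^{(k)}_j\le w^{(k)}_j+2\tau$ for all $j$ and $k$. For the analysis, append a noiseless iteration $K+1$.

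The AM–GM and Hölder inequalities give $G_j(\bar z)^{K+1}\le\prod_{k=0}^KG_j(z^{(k)})$. Hence
$$G_j(\bar z)^{K+1}\le\prod_{k=1}^{K+1}\frac{\hat w^{(k)}_j}{z^{(k-1)}_j}=\frac{z_j^{(K+1)}}{z_j^{(0)}}\prod_{k=1}^{K+1}\frac{\hat w^{(k)}_j}{z^{(k)}_j}\le m\left(\frac1{K+1}\sum_{k=1}^{K+1}\frac{\hat w^{(k)}_j}{z^{(k)}_j}\right)^{K+1}.$$
For any $z'\in\mathcal Z$, first-order optimality of $z^{(k)}$ gives
$$\sum_j\hat w^{(k)}_jz'_j/z^{(k)}_j\le\sum_j\hat w^{(k)}_j\le1+2m\tau.$$
Therefore $\sum_jz'_jG_j(\bar z)\le\alpha$, and Lemma 2 applies. ∎

Suppose that $n\ge m^2$ and $K\le\mathrm{polylog}(n)$. Choose $B$ to satisfy (1) with equality for $\epsilon=1/\log n$ and $\delta=1/\sqrt n$. Then $m\tau=o(1)$, so $O(\log m)$ rounds give a constant factor together with asymptotic truthfulness.

## 4 Analysis

In this section, we analyze arbitrary tally mechanisms. We first construct an encoding that hides a ballot from any test chosen in advance. We then show that $K$ nested encodings withstand $K$ rounds, and we derive the lower bound. Finally, we treat a single round. Omitted proofs appear in Appendix B.

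### 4.1 Hiding a Ballot

We write $Pf$ for the expectation of $f$ under a distribution $P$, and $\delta_y$ for the point mass at $y$.

**Definition 5 (Encoder).** An *encoder* consists of a finite set of messages containing a null message $0$, a random key $b$, and a distribution $P_{b,x}$ on $\{0,1\}^m$ for each key $b$ and message $x$. It is *$\zeta$-hiding* if, for every message $x$ and every fixed $f:\{0,1\}^m\to[0,1]$,
$$\mathbb E_b\,|P_{b,x}f-P_{b,0}f|\le\zeta.$$

The absolute value is inside the expectation. Thus, the mean of a test chosen without the key says almost nothing about the message, even to someone who later learns the key.

Our encoders have the following form. Fix $m'$, a probability $p\le1/(2m')$, and a density $0<q\le1/16$. The key gives each item $j\in[m]$ an independent label $b(j)$. Each label in $[m']$ has probability $p$, and the remaining probability goes to a blank label $\bot$. For an *intensity vector* $y\in[0,1/8]^{m'}$, define
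$$y_\bot=\frac{q-p\|y\|_1}{1-pm'},\qquad\text{so that}\qquad\mathbb E_b[y_{b(j)}]=q\quad\text{and}\quad y_\bot\le2q.\tag{2}$$
Call $y$ *admissible* if $y_\bot\ge0$.

Each message $x$ is assigned a distribution $D_x$ over intensity vectors. To encode $x$, draw $y\sim D_x$ and replace it by the zero vector if it is inadmissible. Then approve each item $j$ independently with probability $y_{b(j)}$.

**Lemma 6.** Suppose that all $D_x$ have the same moments of total degree less than $d$, and that each gives probability at most $\rho$ to inadmissible vectors. Then the encoder is $(2^{1-d}+4\rho q^{-d/2})$-hiding.

Next, we take the messages to be ballots on $m'$ items. The following lemma matches their moments while leaving most agents with a diluted copy of the original ballot.

**Lemma 7.** Let $d\ge3$ be an integer, let $h\ge1$, and set $\lambda=1/(256hd^7)$. There are distributions $\Gamma$ and $D_x$ on $[0,1/8]^{m'}$, for all $x\in\{0,1\}^{m'}$ with $\|x\|_1\le h$, such that:

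1. All $D_x$ have the same moments of total degree less than $d$.
2. As measures, $(1-1/d)\,\delta_{\lambda x}\le D_x\le\delta_{\lambda x}+\Gamma$.
3. $\Gamma$ is a mixture of product distributions, in each of which every coordinate is nonzero with probability at most $1/(2h)$.

We will use these lemmas as follows, ignoring powers of $d$. Each old item becomes a block of $h$ new items. A typical agent approves one random item in the block of each item that she approved before. A few decoy agents approve entire blocks, $m'/h$ of them, and cancel the low-degree statistics of everyone else. To make the decoys inconspicuous, every ballot is padded to $m'$ approvals. To keep the padding from raising utilities, it is spread over $(m')^2$ items.

### 4.2 One Encoding per Round

**Lemma 8.** Let $\mathcal E_1,\dots,\mathcal E_K$ be $\zeta$-hiding encoders with independent keys, where $0<\zeta\le1$ and the outputs of each encoder are messages for the next. Each agent $i$ passes a message $x_i$ through all $K$ encoders, using the common keys and her own independent coins. Her utility vector is a fixed function of the result.

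For any $K$-round tally mechanism with norm bound $B$, replacing all $x_i$ by $0$ changes the joint law of the keys and the output by at most
$$n^2e^{2^KB^2}\zeta^{1/2^K}$$
in total variation distance.

The idea is that the first $k-1$ rounds reveal almost nothing beneath the outermost $k-1$ encodings. The tests of round $k$ are therefore chosen without the next key.

### 4.3 Lower Bound on the Number of Rounds

We can now prove our main result.

**Theorem 9.** Let $K\ge1$ and $n\ge m^2$. Set $\Lambda=4^K(\log n+B^2)$, and suppose that
$$\alpha=\frac{m^{1/2^K}}{C\Lambda^{19}}\ge2.$$
For every $K$-round tally mechanism with norm bound $B$, there is an approval instance on which the following holds with probability at least $3/4$. Given the output $z$, some $z'\in\mathcal Z$ satisfies
$$U_i(z')\ge\alpha\,\big(U_i(z)+m^{-1/2}\big)\quad\text{for at least }9n/10\text{ agents }i.$$
In particular, $z$ is not an $(\alpha/2,m^{-1/2})$-core outcome.

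*Proof.* We construct a random instance. We then bound the agents' utilities for a hidden allocation $z'$ and for the output $z$.

*Parameters.* Let $d=\lceil C_0\Lambda\rceil$ for a large absolute constant $C_0$, and take $C$ large in terms of $C_0$. Set
$$H=2^{16}d^{19},\qquad m_0=\lfloor m^{1/2^K}/H\rfloor,\qquad q_0=1/m_0.$$
The hypothesis ensures that $m_0\ge10^6\alpha$. For $k=1,\dots,K$, define
$$h_k=d\,q_{k-1}m_{k-1},\quad\lambda_k=\frac1{256h_kd^7},\quad q_k=\lambda_kq_{k-1},\quad p_k=\frac{q_kq_{k-1}}{d^2},\quad m_k=Hm_{k-1}^2.$$
Substitution gives
$$q_k=\frac1{256d^8m_{k-1}},\qquad m_k=\frac{d^3}{q_k^2},\qquad m_kp_k\lambda_k=d.\tag{3}$$
Since $Hm_K=(Hm_0)^{2^K}$, we have $m_K\le m$. Consequently, $q_k\ge m^{-1/2}\ge2^{-d}$.

*Encoders.* Let $\mathcal E_k$ be the encoder of Section 4.1 from $m_{k-1}$ items to $m_k$ items, with parameters $p_k$ and $q_k$. It uses the distributions of Lemma 7 with $h=h_k$, and it treats a message with more than $h_k$ approvals as $0$.

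An inadmissible vector has more than $q_k/p_k=d^2/q_{k-1}$ nonzero coordinates. Under each component of $\Gamma$, the expected number is at most $1/(2dq_{k-1})$. Moreover, $\lambda_kx$ is admissible when $\|x\|_1\le h_k$. Claim 12 therefore gives $\rho\le2^{-d^2}$. By Lemma 6, each $\mathcal E_k$ is $2^{2-d}$-hiding. For large $C_0$, the distance in Lemma 8 is at most $0.01$.

*The instance.* Draw $j^*\in[m_0]$ uniformly. Every agent starts with the ballot $x^{(0)}$ that approves only $j^*$, and she obtains $x^{(k)}$ by applying $\mathcal E_k$ to $x^{(k-1)}$. Her utility vector is $x^{(K)}$, extended by zeros to $m$ items. If this vector is zero, she approves item 1 instead. Such agents will not belong to our coalition.

By Lemma 7, each encoding can be run by tossing a coin that selects the intensity vector $\lambda_kx$ with probability $1-1/d$. Call an agent *ordinary* if all $K$ of her coins make this selection. Let $T_0=\{j^*\}$, and let $T_k$ be the set of level-$k$ items whose labels lie in $T_{k-1}$. Let $z'$ be uniform on $T_K$ if this set is nonempty.

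*Utility for $z'$.* Fix an agent, and let $N_k$ be the number of items of $T_k$ approved in $x^{(k)}$. By (2), $\mathbb E\|x^{(k-1)}\|_1=q_{k-1}m_{k-1}$. Hence $\|x^{(k-1)}\|_1>h_k$ has probability at most $1/d$.

Condition on the earlier levels. If $\|x^{(k-1)}\|_1\le h_k$ and the $k$th coin selects $\lambda_kx^{(k-1)}$, then $N_k$ is binomial with mean $dN_{k-1}$ by (3). Here the randomness includes the $k$th key. When $N_{k-1}\ge1$, Chebyshev's inequality gives
$$\mathbb P\big[N_k<(1-\tfrac1{2K})\,dN_{k-1}\big]\le4K^2/d.$$
Call an agent *good* if she is ordinary and $N_K\ge d^K/2$. By a union bound over the levels, she fails to be good with probability at most $6K^3/d\le0.001$. Markov's inequality shows that at least $0.95n$ agents are good with probability at least $0.98$.

Next, $\mathbb E|T_K|=\prod_km_kp_k=d^K/(m_0q_K)$. With probability at least $0.95$, the size of $T_K$ is at most 20 times this value. Every good agent then has
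$$U_i(z')\ge m_0q_K/40.\tag{4}$$

*Utility for $z$.* Given the keys, the sets $T_K$ for different values of $j^*$ are disjoint. If all initial messages were null, the keys and $z$ would be independent of $j^*$. The spending $z(T_K)=\sum_{j\in T_K}z_j$ would then have mean at most $1/m_0$. By Markov's inequality and Lemma 8, the actual output satisfies $z(T_K)\le20/m_0$ with probability at least $0.94$.

Now condition on the keys and $j^*$, which makes the agents independent. The probability that an agent is ordinary and has $x^{(K)}_j=1$ is at most
$$w_j=\begin{cases}m_0q_K,&j\in T_K,\\2q_K,&j\notin T_K.\end{cases}$$
This follows by induction on the level. A labeled item has at most $\lambda_k$ times the probability of its label, and a blank item has probability at most $2q_k$ by (2).

Since $nq_K\ge m$, Claim 12 shows that, with probability at least $1-m2^{-m}\ge0.99$, each item $j$ is approved in this way by at most $6nw_j$ agents. The total utility of the good agents is then at most
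$$6nq_K\big(2+m_0z(T_K)\big)\le132nq_K.$$
Hence at most $0.05n$ good agents have $U_i(z)>2640q_K$.

*Conclusion.* All of these events hold together with probability at least $0.86$. In that case, at least $0.9n$ agents satisfy both (4) and $U_i(z)+m^{-1/2}\le2641q_K$. Because $m_0\ge10^6\alpha$, they satisfy the claimed inequality. Averaging over the random instance yields a fixed instance with the required failure probability. ∎

The theorem also limits the maximization of Nash welfare. The geometric mean of the utilities at $(z+z')/2$ is at least $\alpha^{0.9}/2$ times that at $z$. If strictly increasing utilities are required, as in [12], we can replace each zero entry by $1/m$. This changes utilities by at most $1/m$, and the proof goes through.

**Corollary 10.** Consider tally mechanisms with $B\le\mathrm{polylog}(n)$ that succeed with probability at least $1/2$ on every approval instance.

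1. If $m^2\le n\le\exp(\mathrm{polylog}(m))$, then finding a $(\mathrm{polylog}(m),m^{-1/2})$-core outcome requires $K\ge\log_2\log m-\log_2\log\log m-O(1)$.
2. If $m\ge n^\beta$ for a constant $0<\beta\le1/2$, then finding a $(2,n^{-\beta})$-core outcome requires $K\ge(1-o(1))\log_2\log n$.

*Proof.* For the first part, we may assume that $K\le\log_2\log m$, so that $\Lambda\le\mathrm{polylog}(m)$. Theorem 9 then forces $m^{1/2^K}\le\mathrm{polylog}(m)$, which gives the bound. For the second part, apply the first to instances in which only the first $\lfloor n^\beta\rfloor$ items receive approvals. ∎

The errors established for PPGA in [12] are polynomially small when $m=n^\beta$ with $\beta<1/2$. By the second part, no constant number of tallies can match this guarantee.

### 4.4 A Single Round

Theorem 9 weakens as $\log n$ grows. Our last result shows that this is unavoidable, and it identifies the correct power of $\log n$ for $K=1$.

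**Theorem 11.** Let $8\le\alpha\le\sqrt m$, $n\ge m^2$, and $n^{-1/2}\le B\le1$. Consider one-round tally mechanisms with norm bound $B$.

1. If $\log n\le m^{1/4}/(C\sqrt\alpha)$, then every such mechanism, on some approval instance, fails to return an $(\alpha,0)$-core outcome with probability at least $3/4$.
2. If $\log n\ge Cm^{1/4}\log^4(m)/\sqrt\alpha$, then some such mechanism returns an $(\alpha,0)$-core outcome with probability at least $1-1/n$ on every instance.

For example, a factor of $2m^{1/3}$ requires $\exp(\tilde\Theta(m^{1/12}))$ agents in one round. By Theorem 4, $m^2$ agents suffice in two rounds when $B=1/\mathrm{polylog}(m)$.

## 5 Related Works

**Private allocation of public goods** was studied by Fain et al. [8] and by Kananian et al. [12], whose algorithm motivates our model. Neither work bounds the necessary amount of interaction. Asi et al. [2] study private selection through a Gaussian aggregation oracle, which is essentially our notion of a tally.

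**Interaction in private learning** was first shown to help by Kasiviswanathan et al. [13]. In their masked-parity problem, a key must be learned before the remaining information can be read. Our encoders follow this principle. The closest technical precedent is the work of Dagan and Feldman [5], who combine moment matching with Fourier analysis to prove one-round lower bounds for convex optimization. Lemma 6 uses the same combination. Our new ingredients are an encoding that preserves approval utilities and can be nested, and its analysis against repeated tallies. Multi-round lower bounds are also known for pointer chasing [11] and for convex optimization through local oracles [6].

**Social choice from limited statistics** includes the work of Halpern et al. [10], who match low-order marginals to prove lower bounds for justified representation with non-adaptive queries. Their queries concern small sets of candidates, whereas a tally may apply any function to a ballot. Ge et al. [9] estimate Nash welfare from moments by polynomial approximation, with degree governed by the square root of the ratio between the largest and smallest utilities. Our one-round mechanism shares this approach, and it uses sparsity to lower the degree from about $m^{1/2}$ to about $m^{1/4}$.

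**Interaction in markets for private goods** was studied by Dobzinski et al. [7]. Alon et al. [1] proved a doubly logarithmic lower bound on the number of rounds needed for approximate matching with short messages. There, the output must specify an item for each agent. In our instances, nine-tenths of the agents want the same change, and the difficulty lies in discovering it.

## 6 Conclusion

We showed that the core cannot be approximated within a constant factor by a constant number of noisy sums unless the population is superpolynomially large. For a single round, we determined the trade-off between accuracy and population size up to logarithmic factors in the exponent. For $K\ge2$, our bounds do not match: the optimal exponent of $m$ lies between $2^{-K}$ and $1/(K+1)$. Determining it remains open.

## References

[1] N. Alon, N. Nisan, R. Raz, and O. Weinstein. Welfare maximization with limited interaction. FOCS, 2015.

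[2] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

[3] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[4] T. Cover. An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory* 30(2), 1984.

[5] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[6] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. COLT, 2019.

[7] S. Dobzinski, N. Nisan, and S. Oren. Economic efficiency requires interaction. STOC, 2014.

[8] B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. WINE, 2016.

[9] L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.

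[10] D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz, and M. Wüthrich. Representation with incomplete votes. AAAI, 2023.

[11] M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. SODA, 2020.

[12] P. Kananian, A. Sujanani, and S. M. Zahedi. Asymptotically fair and truthful allocation of public goods. arXiv preprint, 2024.

[13] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing* 40(3), 2011.

[14] I. Mironov. Rényi differential privacy. CSF, 2017.

[15] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[16] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[17] R. Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2021.

## A Supplementary Claims

**Claim 12** ([15, Theorem 4.4]). If $X$ is a sum of independent Bernoulli variables and $t\ge6\,\mathbb EX$, then $\mathbb P[X\ge t]\le2^{-t}$.

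The next claim interpolates at perfect squares, a device also used by Špalek [16].

**Claim 13.** For $\ell\in[d]$, let $\gamma_\ell=\prod_{i\in[d]\setminus\{\ell\}}i^2/(i^2-\ell^2)$. Then $|\gamma_\ell|\le2$, and $\sum_\ell\gamma_\ell F(\ell^2)=F(0)$ for every polynomial $F$ of degree less than $d$.

*Proof.* The identity is Lagrange's formula. Factoring $i^2-\ell^2=(i-\ell)(i+\ell)$ gives
$$|\gamma_\ell|=\frac{2(d!)^2}{(d-\ell)!\,(d+\ell)!}\le2.\qquad∎$$

## B Omitted Proofs

### B.1 Proof of Lemma 6

Fix $f$, and let $\hat f(S)$ be its Fourier coefficients under the product Bernoulli$(q)$ distribution. Then $\sum_S\hat f(S)^2\le1$. For admissible $y$, the mean of $f$ on the resulting ballot is
$$F_b(y)=\sum_{S\subseteq[m]}\hat f(S)\prod_{j\in S}\frac{y_{b(j)}-q}{\sqrt{q(1-q)}}.$$
Use this formula to define $F_b$ for all intensity vectors. Write $F_b=F_b^{<}+F_b^{\ge}$, according to whether $|S|<d$. Since $y_\bot$ is affine in $y$, the function $F_b^<$ is a polynomial in $y$ of degree less than $d$.

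Fix $y$. By (2) and the independence of the labels, the products above are orthogonal as functions of $b$. Their squared norms are $\sigma(y)^{2|S|}$, where
$$\sigma(y)^2=\frac{\mathrm{Var}(y_{b(1)})}{q(1-q)}.$$
If $y$ is admissible, then $y_{b(1)}\in[0,1/8]$ has mean $q$. Its variance is at most $q/8$, so $\sigma(y)\le1/2$. For any $y$, we have $|y_{b(1)}|\le1/8$, so $\sigma(y)^2\le1/q$. Therefore
$$\mathbb E_b|F_b^\ge(y)|\le2^{-d}\ \text{ for admissible }y,\qquad\mathbb E_b|F_b^<(y)|\le q^{-d/2}\ \text{ for all }y.$$

Let $\bar y=y$ if $y$ is admissible, and let $\bar y=0$ otherwise. The signed measure $D_x-D_0$ integrates $F_b^<$ to zero. Hence
$$P_{b,x}f-P_{b,0}f=\int\Big(F_b^\ge(\bar y)+\big[F_b^<(\bar y)-F_b^<(y)\big]\Big)\,d(D_x-D_0)(y).$$
The first term contributes at most $2^{1-d}$ in expected absolute value. The bracket vanishes on admissible vectors, so it contributes at most $4\rho q^{-d/2}$. ∎

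### B.2 Proof of Lemma 7

We first represent $\delta_\lambda$ in one coordinate. Let $t_\ell=\ell^2/(8d^2)$ for $0\le\ell\le d$, and let $\omega=8d^2\lambda=1/(32hd^5)$. Let $L_\ell$ be the Lagrange weight of $t_\ell$ for evaluation at $\lambda$. The signed measure $\psi=\sum_\ell L_\ell\delta_{t_\ell}$ agrees with $\delta_\lambda$ on polynomials of degree at most $d$. Moreover,
$$L_0=\prod_{i=1}^d\Big(1-\frac\omega{i^2}\Big)\in[1-2\omega,1],\qquad|L_\ell|\le\frac\omega{\ell^2}|\gamma_\ell|\le2\omega\quad(\ell\ge1).$$

For $\ell\in[d]$, let $\pi_\ell$ be the distribution that is uniform on $\{t_1,\dots,t_d\}$ with probability $\ell^2/(2hd^2)$ and is zero otherwise. Set $\Gamma=\frac1d\sum_\ell\pi_\ell^{\otimes m'}$. This satisfies property 3.

Let $X$ be the support of $x$, and define
$$\Delta=\psi^{\otimes X}-\delta_0^{\otimes X},\qquad\Psi_x=\sum_{\ell=1}^d\gamma_\ell\,\Delta\otimes\pi_\ell^{\otimes([m']\setminus X)}.$$
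Under a power of $\pi_\ell$, a monomial in $r$ distinct variables has mean proportional to $(\ell^2)^r$, with a constant independent of $\ell$. Applying Claim 13 to each monomial gives
$$\int F\,d\Psi_x=F(\lambda x)-F(0)\quad\text{whenever }\deg F<d.\tag{5}$$

We next show that $|\Delta|\le\pi_\ell^{\otimes X}/(2d^2)$ for every $\ell$. Consider a point of $\{t_0,\dots,t_d\}^X$ with $r$ nonzero coordinates. Since $|X|\le h$, its mass under $\pi_\ell^{\otimes X}$ is at least $\frac12(2hd^3)^{-r}$.

* If $r\ge1$, its mass under $|\Delta|$ is at most $(2\omega)^r$. The ratio of the two masses is at most $2(8d^2)^{-r}\le1/(2d^2)$.
* If $r=0$, its mass under $|\Delta|$ is $1-L_0^{|X|}\le2h\omega$. The ratio is at most $1/(8d^5)$.

Since $|\gamma_\ell|\le2$, it follows that $|\Psi_x|\le\Gamma/d$. Finally, set
$$D_x=(1-1/d)(\delta_{\lambda x}-\Psi_x)+\Gamma/d.$$
The bound on $|\Psi_x|$ gives property 2, so $D_x$ is nonnegative. By (5), its moments of degree less than $d$ equal those of $(1-1/d)\delta_0+\Gamma/d$. In particular, it has total mass one, and property 1 holds. ∎

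### B.3 Proof of Lemma 8

Consider only the outermost $k$ encoders and the first $k$ rounds. Let $e_k(B)$ be the supremum, over mechanisms with norm bound $B$ and lists of messages, of the total variation distance caused by making all messages null. The distance refers to the joint law of these $k$ keys and the transcript, which includes the mechanism's seed. Clearly, $e_0=0$. We show that
$$e_k(B)\le ne^{kB^2}\sqrt{\max\{\zeta,\ e_{k-1}(\sqrt2B)\}}.\tag{6}$$
We change the messages one at a time. It suffices to bound the effect of changing agent $i$'s message from $x$ to $0$.

*Separating one agent.* Refine each observation into two parts with independent standard Gaussian noise:
$$Y'_r=\sqrt2\,\phi_{r,i}(u_i)+g'_r,\qquad Y''_r=\sqrt2\sum_{i'\ne i}\phi_{r,i'}(u_{i'})+g''_r.$$
The original mechanism is run on $(Y'_r+Y''_r)/\sqrt2$, which has the correct distribution. This refinement can only increase the distance.

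Let $M$ be the refined mechanism with agent $i$'s contribution replaced by zero. It is a tally mechanism with norm bound $\sqrt2B$. Let $Q$ be the joint law of the keys and the transcript of $M$. If agent $i$ instead contributes according to a ballot $u$, the resulting law has density
$$L(u)=\exp\sum_{r\le k}\Big(\sqrt2\,\langle\phi_{r,i}(u),Y'_r\rangle-\|\phi_{r,i}(u)\|_2^2\Big)$$
with respect to $Q$. Integrating the Gaussian noise one round at a time gives
$$\mathbb E_Q[L(u)^2\mid\text{keys}]\le e^{2kB^2}\quad\text{for every }u.$$
Let $P_x$ be the law of agent $i$'s ballot given the keys and the message $x$. Given the keys, her ballot is independent of the others. The distance to be bounded is therefore $\frac12\mathbb E_Q|P_xL-P_0L|$.

*Applying the hiding property.* For $T>0$, let $f=\min\{L,T\}/T$. Under $Q$, this function is determined by the transcript of the first $k-1$ rounds and by the independent noise $Y'_k$.

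Let $b$ be the key of the innermost of the $k$ encoders. Condition on $b$ and on this encoder's outputs for the other agents. Replacing these outputs by null messages changes the joint law of $f$ and the keys by at most $e_{k-1}(\sqrt2B)$.

After the replacement, $f$ and the outer $k-1$ keys are jointly independent of $b$. Averaging $f$ over the coins of the outer encoders thus gives a $[0,1]$-valued test that is independent of $b$, and the hiding property applies to it. Since $|P_xf-P_0f|\le1$, we obtain
$$\mathbb E_Q|P_xf-P_0f|\le\xi,\qquad\text{where }\xi=\zeta+e_{k-1}(\sqrt2B).$$

*Removing the truncation.* Using $\max\{L-T,0\}\le L^2/(4T)$, we have
$$\tfrac12\,\mathbb E_Q|P_xL-P_0L|\le\frac{T\xi}2+\frac{e^{2kB^2}}{4T}.$$
For $T=e^{kB^2}/\sqrt{2\xi}$, the right-hand side equals $e^{kB^2}\sqrt{\xi/2}$. Summing over the agents proves (6).

Finally, let $B_k^2=2^{K-k}B^2$ and $W=n\exp(2^{K-1}B^2)$. Since $kB_k^2\le2^{K-1}B^2$, induction using (6) gives $e_k(B_k)\le W^2\zeta^{1/2^k}$. Taking $k=K$ proves the lemma. ∎

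### B.4 Proof of Theorem 11, Part 1

Let $d=\lceil C_0\log n\rceil$ for a large constant $C_0$, and let $\theta=1/(16d^2)$. Use the encoder of Section 4.1 with
$$m'=\lfloor\sqrt m\rfloor,\qquad p=4/m,\qquad q=m^{-1/2}.$$
For $C$ large in terms of $C_0$, the hypothesis gives $\theta\ge4000\alpha q$. In particular, $m$ is large enough for these parameters to be valid. Every intensity vector is admissible, since $pm'/8\le q$.

The messages are $0,1,\dots,m'$. For $\ell\in[d]$, let $\pi_\ell$ equal $1/8$ with probability $\ell^2/(2d^2)$ and zero otherwise. The measure
$$\Gamma=\sum_{\ell=1}^d\frac{\pi_\ell^{\otimes m'}}{4\ell^2}$$
has mass less than $1/2$. Let $D_0$ be $\Gamma$ with the remaining mass placed at the origin. For $a\in[m']$, let $e_a$ be the $a$th unit vector, and define
$$\Psi_a=\sum_\ell\gamma_\ell\,(\delta_{1/8}-\delta_0)\otimes\pi_\ell^{\otimes([m']\setminus\{a\})},\qquad D_a=D_0+\theta\,(\delta_{e_a/8}-\delta_0-\Psi_a).$$
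Here the first factor of $\Psi_a$ acts on coordinate $a$.

Since $|\delta_{1/8}-\delta_0|\le(2d^2/\ell^2)\pi_\ell$, we have $\theta|\Psi_a|\le\Gamma$. Hence $D_a\ge\theta\delta_{e_a/8}$. As in (5), $D_a$ and $D_0$ have the same moments of degree less than $d$. By Lemmas 6 and 8, making all messages null changes the joint law of the key and the output by at most $0.01$.

Give all agents the same uniformly random message $a\in[m']$, and let $T$ be the set of items labeled $a$. With probability at least $1-e^{-4}$, the set $T$ is nonempty; let $j_0$ be its first item. As in Theorem 9, the output satisfies $z(T)\le20/m'\le40q$ with probability at least $0.94$.

Let $A$ consist of the agents who are drawn from the component $\theta\delta_{e_a/8}$ and approve $j_0$. Given the key and $a$, each agent belongs to $A$ independently with probability $\theta/8$. A member approves each item outside $T$ with probability at most $2q$.

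We have $n\theta q\ge m$. By Chebyshev's inequality and Claim 12, with probability at least $0.99$, the set $A$ has at least $n\theta/16$ members, and each item outside $T$ is approved by at most $2n\theta q$ of them. At most $n\theta/32$ members then receive more than $64q$ from items outside $T$.

Thus, with probability greater than $3/4$, at least $n\theta/32$ agents approve $j_0$ and have utility at most $104q$. Since $\theta/32>104\alpha q$, they block by spending everything on $j_0$. Averaging yields a fixed instance. ∎

### B.5 Proof of Theorem 11, Part 2

We split each utility function into simple parts, approximate their reciprocals using few coordinates at a time, and tally the resulting statistics.

*Splitting.* Let $z^0_j=\min\{\kappa_j,1/m\}$. For $z\in\mathcal Z$, write $\tilde z_j=z_j/(2mz_j^0)$. Since $z_j/z_j^0\le1+mz_j$, we have $\|\tilde z\|_1\le1$. For an agent with utility $U(z)=u\cdot z$, let $\bar u_j=2mu_jz_j^0/U(z^0)$. Then
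$$\|\bar u\|_1=2m,\qquad U(z)=U(z^0)\;\bar u\cdot\tilde z.$$

Set $r=\lfloor\alpha/8\rfloor$ and $R=2\sqrt m/r$. Write $\bar u=\bar u^0+\bar u^1+\dots+\bar u^r$, where $\bar u^0$ contains the entries that are at most $2\sqrt m$. There are fewer than $\sqrt m$ other entries, and we divide them among $\bar u^1,\dots,\bar u^r$ with at most $R$ in each.

Define a random vector $v$ as follows. Take $\bar u^0/r$ with probability $1/2$, and take each other part with probability $1/(2r)$. Then round every entry down to an integer. For every $z\in\mathcal Z$,
$$v\le\bar u,\qquad\bar u\cdot\tilde z\le2r\,\mathbb E[1+v\cdot\tilde z],\qquad\sum_j\min\{1,v_j\tilde z_j\}\le R.\tag{7}$$

Taking the expectation over a uniformly random agent and her vector $v$, let
$$\Phi(z,z')=\mathbb E\,\frac{1+v\cdot\tilde z'}{1+v\cdot\tilde z}.$$
By first-order optimality, a maximizer $z^*$ of $\mathbb E\log(1+v\cdot\tilde z)$ satisfies $\Phi(z^*,z')\le1$ for all $z'$.

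Suppose that we have a continuous estimate $\hat\Phi$ with uniform error at most $1/2$. A minimizer $\hat z$ of $\max_{z'}\hat\Phi(\cdot,z')$ then satisfies $\max_{z'}\Phi(\hat z,z')\le2$. We output $z=(\hat z+z^0)/2$. By (7),
$$\frac1n\sum_i\frac{U_i(z')}{U_i(z)}\le4r\,\Phi(\hat z,z')\le8r\le\alpha,$$
so Lemma 2 applies. It remains to construct $\hat\Phi$.

*Approximation.* Fix $v$ and $z$. Let $\xi_0,\dots,\xi_m$ be independent exponential variables with mean one, and let
$$N=\sum_{j=1}^m\mathbf 1\{\xi_j<\xi_0v_j\tilde z_j\}.$$
Then $\mathbb P[N=0]=1/(1+v\cdot\tilde z)$. Let $L=\log(40m)$. Given any value $\xi_0\le L$, the summands are independent, and their total mean is at most $LR$ by (7).

Set $N_0=\lceil C_0RL^4\rceil$ for a large constant $C_0$, and let $d=\lceil L\sqrt{N_0}\rceil$. With $T_d$ denoting the Chebyshev polynomial, define
$$P(t)=T_d\Big(\frac{N_0+1-2t}{N_0-1}\Big)\Big/\,T_d\Big(\frac{N_0+1}{N_0-1}\Big).$$
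Then $P(0)=1$, all roots of $P$ lie in $[1,N_0]$, and $|P|\le2e^{-2d/\sqrt{N_0}}\le e^{-L}$ on that interval. For $t>N_0$, our choice of $N_0$ gives $|P(t)|\le t^d\le2^{t/2}$.

Let $G_z(v)=\mathbb E_\xi[P(N)\mathbf 1\{\xi_0\le L\}]$. By Claim 12,
$$\Big|G_z(v)-\frac1{1+v\cdot\tilde z}\Big|\le2e^{-L}+\sum_{t>N_0}2^{-t/2}\le3e^{-L}.$$
Since $1+v\cdot\tilde z'\le3m$, the quantity $\mathbb E[(1+v\cdot\tilde z')G_z(v)]$ is within $1/4$ of $\Phi(z,z')$.

*The tally.* Write $P(N)=\prod_{i=1}^d(1-N/t_i)$ with $t_i\ge1$, and expand the product. This expresses $(1+v\cdot\tilde z')G_z(v)$ as a sum of $(m+1)^{d+1}$ terms. Each term depends on at most $d+1$ coordinates of $v$, is at most $2m$ in absolute value, and is continuous in $(z,z')$.

For each tuple of $d+1$ items and each tuple of values in $\{0,\dots,2m\}^{d+1}$, an agent lists the probability that her vector $v$ takes those values on those items. The list has $D=m^{O(d)}$ entries, and she contributes it scaled by $B/\sqrt D$.

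The quantity $\mathbb E[(1+v\cdot\tilde z')G_z(v)]$ is a linear form in the average list, with coefficients bounded by $m^{O(d)}$. Let $\hat\Phi$ be this form evaluated at the noisy average. With probability at least $1-1/n$, the noise changes it by at most
$$m^{O(d)}\,\frac{\sqrt{\log(2Dn)}}{nB}$$
for all $(z,z')$ simultaneously. Since $B\ge n^{-1/2}$, this is at most $1/4$ once $\log n$ exceeds a large multiple of $d\log m$. Finally,
$$d\log m=O\big(\sqrt R\log^4m\big)=O\big(m^{1/4}\log^4(m)/\sqrt\alpha\big),$$
so the hypothesis suffices. ∎
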